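# Information shared by the eigenvalues and eigenfunctions of Wishart and Gaussian Brownian ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

We measure the dependence between the eigenvalues and eigenfunctions of a Brownian ensemble by their mutual information, given the initial matrix. We treat real and complex Gaussian ensembles, and Wishart ensembles of aspect ratio greater than one. In the Wishart case the eigenfunctions are pairs of singular vectors, unless stated otherwise. The initial spectrum is assumed to have a limit.

The information carried by any macroscopic window of levels, divided by $\log N$, converges to an explicit integral of the level density. This holds at every fixed positive time for invariant, uniformly log-concave initial ensembles, and after an $N$-independent time for bounded deterministic initial matrices. For a start drawn from equilibrium, the information at time $N^{-a}$, $0<a<1$, is asymptotic to an explicit multiple of $(1-a)N^a\log N$. For a bounded deterministic start with non-degenerate limiting spectrum, independence in total variation sets in abruptly at time $\frac12\log\log N$. For the eigenfunctions of $A^\dagger A$ alone, it sets in at time $\frac14\log\log N$.

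## I. Introduction

Many calculations for complex systems average separately over the spectrum and over the eigenfunctions. This is exact for a basis-invariant ensemble. It is not exact for a Brownian ensemble [1], which interpolates between an initial matrix and an invariant ensemble.

The spectra of Brownian ensembles were analysed by Kumar and Pandey [2]. Shukla derived diffusion equations for the joint densities of eigenvalues and eigenfunctions, in the Gaussian case [3] and then in the Wishart case [4]. The correlation between the two is the main obstacle to closing these equations. It is assumed weak in [3] and handled by a further approximation in [4]. This suggests a question: how large is the correlation, where in the spectrum does it sit, and when does it disappear?

Rigorous studies describe projections of finitely many eigenfunctions [5], their localization and intensity statistics [6, 7], and their overlaps with observables [8]. Cutoff is known for the relaxation of the eigenvalues alone [9]. We have not found the dependence between the whole spectrum and the whole eigenbasis quantified in this literature.

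The mechanism behind our answer is simple. A bulk level fluctuates by about $\sqrt{\log N}/N$, as is known for the classical ensembles [10]. Its eigenfunction carries Fisher information of order $N$ about it. Each level therefore contributes only $(\log N)/N$, but the sum diverges.

Several ingredients come from earlier work. The function $m$ in our formula is the shrinkage function of rotation-invariant denoising [11]. We compare spectra by Caffarelli's theorem [12]; transport maps between matrix models were used in [13]. Lemma 7 builds on ideas of E. Milman and of Klartag and Putterman [14]. Lemmas 6 and 8 adapt E. Meckes's treatment of Laplace eigenfunctions [15]. Appendix A uses loop equations [16].

Section II states the results. Sections III and IV treat the levels and the response of the eigenfunctions to them. Section V computes the information and Section VI the approach to independence. Two longer proofs are in the appendices.

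## II. Brownian ensembles and measures of dependence

As in [4], $\beta=1,2$ distinguishes real from complex matrices, and $\nu$ distinguishes the two ensembles.

**Case $\nu=0$ (Gaussian).** $A$ is an $N\times N$ Hermitian matrix and $L=A$.

**Case $\nu=1$ (Wishart).** $A$ is $N_a\times N$ with $N_a/N\to\alpha\in(1,\infty)$, and $L=A^\dagger A$.

Write $\langle A,B\rangle=\operatorname{Re}\operatorname{Tr}A^\dagger B$, with norm $|\cdot|$, and let $\|\cdot\|$ be the operator norm. Let $V$ have density proportional to $e^{-\theta|V|^2/2}$, where $\theta=2^{\nu-1}\beta N$. The ensemble at time $Y$ is $A(Y)=e^{-Y}A_0+(1-e^{-2Y})^{1/2}V$. A scalar factor does not affect dependence, so we work with
$$X=V+\epsilon A_0,\qquad \epsilon=(e^{2Y}-1)^{-1/2}.$$

The *levels* $s_1<\dots<s_N$ are the eigenvalues ($\nu=0$) or singular values ($\nu=1$) of $X$. Let $G_n$ be $SO(n)$ for $\beta=1$ and $SU(n)$ for $\beta=2$. Write $X=U\operatorname{diag}(s)U^\dagger$ or $X=W\operatorname{diag}(s)U^\dagger$, with $U\in G_N$ and $W\in G_{N_a}$ chosen uniformly among all possibilities. The *frame* $\mathcal U$ is $U$ or $(W,U)$. In the Wishart case it records the eigenfunctions $u_k$ of $L$ together with the vectors $w_k=Xu_k/s_k$.

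The initial matrix is independent of $V$. The empirical spectral law of $L_0$ is assumed to converge in probability to a compactly supported law $\mu_0$. For a fixed $K$, we consider two kinds of initial condition.

**(a)** $A_0$ has a density $e^{-\Phi}$ that depends only on its levels, and $\Phi-\theta|\cdot|^2/(2K)$ is convex. This includes the usual invariant ensembles with uniformly convex potential.

**(b)** $A_0$ is deterministic and $\|A_0\|\le K$.

The levels have a limiting density $\rho$ [17]. Let $\gamma(q)$, $0\le q\le1$, be its quantile function, and define
$$m(e)=\begin{cases}e-2\,\mathrm{p.v.}\displaystyle\int\frac{\rho(x)\,dx}{e-x},&\nu=0,\\[3mm] e-\dfrac{\alpha-1}{e}-\mathrm{p.v.}\displaystyle\int\frac{2e\,\rho(x)\,dx}{e^2-x^2},&\nu=1.\end{cases}\tag{1}$$
We write $I$ for mutual information, KL for relative entropy, and $s_J=(s_k)_{k\in J}$.

**Theorem 1.** *Fix any $Y>0$ in case (a), or $Y\ge Y_0(K,\alpha)$ in case (b). The support of $\rho$ is an interval, on which $m$ has a nondecreasing Lipschitz version. For $0\le q_1<q_2\le1$ and $J=\{k:q_1<k/N\le q_2\}$,*
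$$\lim_{N\to\infty}\frac{I(s_J;\mathcal U\mid A_0)}{\log N}=\frac{2^\nu}{4\pi^2}\int_{\gamma(q_1)}^{\gamma(q_2)}\frac{m'(e)}{\rho(e)}\,de.\tag{2}$$

As a check, $m=0$ for the stationary density. If $A_0$ is an independent copy of $V$, scaling gives $m'=\epsilon^2/(1+\epsilon^2)$. The total coefficient is then $2^{-1-\nu}\epsilon^2$, and it is spread over the spectrum of $L$ by the arcsine law.

For this initial ensemble we can also reach times $Y=N^{-a}$. In the Gaussian case this is the non-ergodic regime, in which an eigenfunction covers about $N^{1-a}$ initial states [5, 6].

**Theorem 2.** *Let $A_0$ be an independent copy of $V$, and let $Y=N^{-a}$ with $0<a<1$. Then*
$$I(s;\mathcal U\mid A_0)\sim\frac{1-a}{2^{2+\nu}}\,N^a\log N.$$

At long times we distinguish three choices of eigenfunction data $F$.

| Case | $\nu$ | $F$ | $p$ | $c_0$ |
|---|---|---|---|---|
| G | 0 | $U$ | 1 | $\operatorname{var}(\mu_0)$ |
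| W2 | 1 | $(W,U)$ | 1 | $\operatorname{mean}(\mu_0)/(2\alpha)$ |
| W1 | 1 | $U$ | 2 | $(1+\alpha)\operatorname{var}(\mu_0)/\alpha^2$ |

Put $\sigma^2=c_0\epsilon^{2p}\log N$. Let $T_N(Y)$ be the total variation distance between the law of $(s,F)$ and the product of its marginals.

**Theorem 3.** *Assume (b), with $\mu_0$ not a point mass. There is $Y_0=Y_0(K,\alpha,\mu_0)$ such that, uniformly for $Y\ge Y_0$,*
$$T_N(Y)=\operatorname{erf}(\sigma/\sqrt8)+o(1),\qquad I(s;F)=\tfrac12\sigma^2\big(1+O(\epsilon)+o(1)\big)+O(e^{-cN}).$$
*In particular, for fixed real $t$,*
$$T_N\Big(\frac{\log(c_0\log N)}{2p}+t\Big)\longrightarrow\operatorname{erf}\big(e^{-pt}/\sqrt8\big).$$
*By contrast, the total variation distance of the law of $F$ from Haar measure tends to one whenever $Y\ge Y_0$ and $N\epsilon^p\to\infty$.*

Below, $C$ and $c$ are positive constants independent of $N$. In case (a) they may depend on the fixed $Y$.

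## III. Joint distribution of levels and eigenfunctions

### A. The conditional law of the frame

For $X=V$, the frame is Haar distributed and independent of the levels. Their law $P_\infty$ has density proportional to
$$e^{-\theta|s|^2/2}\prod_{j<k}(s_k-s_j)^\beta\Big[\prod_{j<k}(s_j+s_k)^\beta\prod_ks_k^{\beta(N_a-N+1)-1}\Big]^\nu.\tag{3}$$
Let $D=\epsilon U^\dagger A_0U$ or $\epsilon W^\dagger A_0U$, and put $y_k=\operatorname{Re}D_{kk}$. Expanding $|X-\epsilon A_0|^2$ shows that the law of $(s,D)$ is proportional to
$$e^{\theta\,\ell\cdot y}\,P_\infty(ds)\,\pi(dD),\qquad \ell=s.\tag{4}$$
The measure $\pi$ is invariant. In case (a) it is $e^{-\theta|D|^2/2}$ times the law of $\epsilon A_0$, and $\mathcal U$ is independent of $(s,D)$. In case (b) it is uniform on the orbit of $\epsilon A_0$, and the statistic $D$ of $\mathcal U$ is sufficient for $s$. In both cases
$$I(s_J;\mathcal U\mid A_0)=I(s_J;D)-I(s_J;A_0).\tag{5}$$

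In case (b) we truncate the model. Fix $R$ such that $\mathbb P(\|X\|>R-1)\le e^{-cN}$ for all $\epsilon\le1$. Fix an odd $\chi\in C_c^\infty$ with $\chi(x)=x$ on $[-R,R]$, and take $\ell_k=\chi(s_k)$ in (4) and in the joint density of $(s,\mathcal U)$. We check below that this changes nothing that matters.

Let $P_\ell\propto e^{\theta\ell\cdot y}\pi$. It satisfies
$$\mathrm{KL}(fP_\ell\|P_\ell)\le\frac CN\int|\nabla\log f|^2f\,dP_\ell,\qquad \operatorname{Var}_\ell f\le\frac CN\,\mathbb E_\ell|\nabla f|^2,\tag{6}$$
where $f$ is a probability density in the first inequality. In case (a) this is the Bakry–Émery criterion [18], since the potential of $P_\ell$ has Hessian at least $\theta$.

For case (b), give the group its Hilbert–Schmidt metric, and let $\partial_\Omega$ be the invariant derivative along $\Omega$. Call a function $g$ on the group *$\delta$-small* if
$$\|\nabla g\|\le\delta N,\qquad|\partial_\Omega\partial_{\Omega'}g|\le\delta N|\Omega||\Omega'|.$$
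The Ricci curvature is at least $cN$. Hence, for $\delta\le\delta_0$, the same criterion gives (6) for Haar measure tilted by $e^g$. For $\max_k|\ell_k|\le\sup|\chi|+1$, the function $\theta\ell\cdot y$ is $C\epsilon$-small. Since $\mathcal U\mapsto D$ is Lipschitz, (6) follows for $Y\ge Y_0$.

### B. Comparison with stationary levels

We use Caffarelli's theorem in the following form [12]. If $\nabla^2\Psi_1\le b_1$ and $\nabla^2\Psi_2\ge b_2>0$, the Brenier map from the probability density $e^{-\Psi_1}$ to $e^{-\Psi_2}$ is $\sqrt{b_1/b_2}$-Lipschitz.

**Lemma 4.** *Put $\Lambda=1+K\epsilon^2$ in case (a) and $\Lambda=1+C\epsilon$ in case (b).*

1. *The vector $s$ is distributed as the levels of a matrix with invariant density $e^{-\Psi}$, where $\theta/\Lambda\le\nabla^2\Psi\le\Lambda\theta$.*
2. *The law of $s$ is the image of $P_\infty$ under a map $\tau$ such that $\tau-\mathrm{id}$ is $(\Lambda-1)$-Lipschitz. This map multiplies each difference $s_k-s_j$, and for $\nu=1$ each $s_k$, by a factor in $[\Lambda^{-1},\Lambda]$.*
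3. *Let $\zeta$ be the ordered GOE or GUE spectrum. There is a coupling in which $s=\hat\tau(\zeta)$ with probability $1-O(e^{-cN})$. Here $\hat\tau$ is $C$-Lipschitz and multiplies differences by factors in $[C^{-1},C]$.*

*Proof.* (1) In case (a), $\nabla^2\Psi=\theta-\theta^2\operatorname{Cov}(\epsilon A_0\mid X)$. By the Brascamp–Lieb inequality [19], the covariance is at most $(\theta+\theta/(K\epsilon^2))^{-1}$. This gives the claim.

In case (b), up to a constant,
$$\Psi(X)=\tfrac12\theta|X|^2-\log\int e^{\theta\langle D,\chi(X)\rangle}\pi(dD),$$
where $\chi$ acts on the levels of $X$. Fourier inversion and Duhamel's formula, applied to the Hermitian dilation if $\nu=1$, control the derivatives of $\chi(X)$ in a direction $B$. The first has Hilbert–Schmidt norm at most $C|B|$, and the second has trace norm at most $C|B|^2$. The second derivative of the logarithm is thus a variance, which is $O(\epsilon^2N|B|^2)$ by (6) on the group, plus a term $O(\epsilon N|B|^2)$.

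(2) Apply Caffarelli's theorem in both directions between the law of $V$ and $e^{-\Psi}$. The Brenier potential $\varphi$ satisfies $\Lambda^{-1/2}\le\nabla^2\varphi\le\Lambda^{1/2}$, and by uniqueness it is invariant. Therefore $\nabla\varphi(\operatorname{diag}s)=\operatorname{diag}\tau(s)$, where $\tau$ commutes with permutations and, for $\nu=1$, with sign changes. The Hessian bounds give the Lipschitz claim. They also bound $\langle\tau(s)-\tau(s'),s-s'\rangle/|s-s'|^2$. Taking for $s'$ a transposition or a sign change of $s$ gives the stated factors. In particular $\tau$ preserves order.

(3) Only $\nu=1$ remains. The matrix $V^\dagger V$ has density proportional to $\exp(-\frac{\beta N}2\operatorname{Tr}w(L))$, where $w(x)=x-a_N\log x$ and $a_N\to\alpha-1>0$. Modify $w$ outside a compact neighbourhood in $(0,\infty)$ of the limiting spectrum, so that $c\le w''\le C$ on $\mathbb R$. The argument for (2) transports $\zeta$ to the modified spectrum. Compose this map with a bi-Lipschitz extension of the square root, and then with $\tau$.

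It remains to justify the modification of $w$, and likewise the truncation by $\chi$. In either modified invariant model, the function $f(r)=\mathbb P(\|X-x_0\|\le r)$ is log-concave, by Prékopa's theorem. Here $x_0$ is the centre of the relevant interval. The original model has exponentially small tails, and the two densities are proportional on a larger ball. Hence $f(r_2)\le(1+e^{-cN})f(r_1)$ for suitable fixed $r_1<r_2$. Log-concavity gives $f(N)\le(1+e^{-cN/2})f(r_1)$, while uniform convexity gives $f(N)\ge1-e^{-N}$. So each modification costs $O(e^{-cN})$ in total variation. ∎

Truncation also changes mutual informations by only $O(e^{-cN})$. The two models agree conditionally on $\mathcal E=\{\|X\|\le R\}$. Conditioning on $1_{\mathcal E}$ costs at most its entropy. The complement contributes at most $CN^2\,\mathbb E[(1+\|X\|)1_{\mathcal E^c}]$, since $CN^2(1+\|X\|)$ bounds the relative entropy of the conditional frame with respect to Haar measure. From now on we discard exponentially unlikely events in moment estimates.

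### C. Fluctuations of the levels

By Lemma 4(2), every 1-Lipschitz function of $s$ is sub-Gaussian with variance proxy $C/N$.

We use two published facts about the GOE and GUE. First, the expected squared 2-Wasserstein distance from the empirical spectral law to the semicircle law is $O(N^{-2}\log N)$ [20]. Second, for each $\kappa>0$, with probability $1-O(N^{-10})$ the eigenvalue counting function is uniformly within $N^\kappa$ of its semicircle prediction [21].

Let $\gamma^*$ be the image under $\hat\tau$ of the semicircle quantiles. These facts and Lemma 4(3) give
$$\mathbb E|s-\gamma^*|^2\le\frac{C\log N}N,\qquad\gamma^*_{k+1}-\gamma^*_k\asymp N^{-2/3}\min(k,N-k)^{-1/3},\tag{7}$$
and, with probability $1-O(N^{-10})$,
$$s_k-s_j\ge c(k-j)/N\quad\text{whenever }k-j\ge N^\kappa.\tag{8}$$
It follows that $\max_k|\gamma_k^*-\gamma(k/N)|\to0$ and $\gamma'(q)\asymp\min(q,1-q)^{-1/3}$. Thus $\rho$ is supported on an interval, and $\int\gamma'^2dq=\int de/\rho$ is finite.

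Define an orthonormal basis by $a^0_k=N^{-1/2}$ and
$$a^n_k=\sqrt{2/N}\cos\big(\vartheta_n(k-\tfrac12)\big),\qquad\vartheta_n=\pi n/N,\quad1\le n<N.$$

**Proposition 5.** *Assume the hypotheses of Theorem 1, which include the stationary case $A_0=0$. Let $\mathcal J\subset[0,1]$ be a finite union of intervals and $J=\{k:k/N\in\mathcal J\}$. Then both $\sum_{k\in J}\operatorname{Var}s_k$ and $\sum_{k\in J}\mathbb E\operatorname{Var}(s_k\mid D,s_{J^c})$ equal*
$$\frac{\log N}{\beta\pi^2N}\Big(\int_{\mathcal J}\gamma'^2\,dq+o(1)\Big).\tag{9}$$
*If $s\sim P_\infty$ and $Z$ is an independent standard Gaussian vector, then for fixed $\kappa>0$,*
$$\theta\,\mathbb E\operatorname{Var}\big(a^n\cdot s\mid\sqrt{t\theta}\,s+Z\big)\ge\frac{1-o(1)}{2^\nu n},\tag{10}$$
*uniformly for $t\ge0$ and $N^\kappa(1+t)\le n\le N^{1-\kappa}$.*

The proof is in Appendix A.

**Stationarity limit.** Here $\int de/\rho$ equals $2\pi^2$ for $\nu=0$ and $\pi^2/2$ for $\nu=1$. In the latter case also $\int4e^2de/\rho=2\pi^2(1+\alpha)$. Applying (9), on small windows for the second formula, gives
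$$\theta\sum_k\operatorname{Var}_\infty s_k\sim2^{-\nu}\log N,\qquad\sum_k\operatorname{Var}_\infty(s_k^2)\sim\frac{2(1+\alpha)\log N}{\beta N}\quad(\nu=1).\tag{11}$$

## IV. Response of the eigenfunctions to the levels

Put $\bar\ell=\mathbb E\ell$, $\mathcal N=\{\ell:|\ell-\bar\ell|\le N^{-1/4}\}$ and $m_k(\ell)=\mathbb E_\ell y_k$. Let $\hat D$ be the Hermitian part of the top $N\times N$ block of $D$.

Rotating columns $j,k$ of $U$, and simultaneously those of $W$, conjugates $\hat D$ and preserves $\pi$. Use the generator $(e_je_k^\dagger-e_ke_j^\dagger)/\sqrt2$ and, if $\beta=2$, also $i(e_je_k^\dagger+e_ke_j^\dagger)/\sqrt2$. The corresponding gradient and Laplacian satisfy
$$\nabla_{jk}y_k=-\nabla_{jk}y_j,\qquad|\nabla_{jk}y_j|^2=2|\hat D_{jk}|^2,\qquad\Delta_{jk}y_j=\beta(y_k-y_j).$$
Integration by parts under $P_\ell$ gives
$$m_j(\ell)-m_k(\ell)=\Gamma_{jk}(\ell_j-\ell_k),\qquad\Gamma_{jk}=\frac{2\theta}\beta\,\mathbb E_\ell|\hat D_{jk}|^2.\tag{12}$$
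Sign symmetry gives $\mathbb E_\ell\hat D_{jk}=0$, so $0\le\Gamma_{jk}\le C$ by (6). The Jacobian of $\ell\mapsto(m_k(\ell))_k$ is $\theta\operatorname{Cov}_\ell(y)$, which also has norm at most $C$. Finally, $\mathbb E|y|^2\le CN$.

The points $(\bar\ell_k,m_k(\bar\ell))$ therefore lie on a bounded, nondecreasing, $C$-Lipschitz graph. By Arzelà–Ascoli, every subsequence has a further subsequence and a function $m$ of this kind for which
$$\sup_{\ell\in\mathcal N}\max_k|m_k(\ell)-m(\ell_k)|\to0.\tag{13}$$
Appendix A.2 identifies $m$ with (1). Hence (13) holds along the full sequence.

Divide $(0,1]$ into $M$ equal intervals, and the indices into the corresponding blocks $\mathcal B$. Let $\Pi$ be the projection onto vectors that are constant on blocks.

**Lemma 6.** *There are uniformly bounded functions $m'_M$ and $\delta_M$, constant on these intervals, with $m'_M\to m'\circ\gamma$ and $\delta_M\to0$ almost everywhere as $M\to\infty$, such that*
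$$\Big|\theta\operatorname{Var}_\ell(a\cdot y)-\sum_km'_M(k/N)a_k^2\Big|\le\sum_k\delta_M(k/N)a_k^2+C|a||\Pi a|$$
*for all $N\ge N(M)$, $\ell\in\mathcal N$ and $a\in\mathbb R^N$.*

*Proof.* All the quadratic forms involved are bounded, so we may assume $\Pi a=0$. Then $f=a\cdot y$ is an eigenfunction, with eigenvalue $-\beta$, of $\sum_{\mathcal B}|\mathcal B|^{-1}\sum_{j<k\in\mathcal B}\Delta_{jk}$. Integration by parts gives
$$\theta\operatorname{Var}_\ell f=\sum_{\mathcal B}\frac1{|\mathcal B|}\sum_{j<k\in\mathcal B}\Gamma_{jk}(a_j-a_k)^2+\frac\theta\beta\operatorname{Cov}_\ell(f,r),$$
where
$$r=\sum_{\mathcal B}\frac{2\theta}{|\mathcal B|}\sum_{j<k\in\mathcal B}(a_j-a_k)(\ell_j-\ell_k)|\hat D_{jk}|^2.$$
Within a block, $|\ell_j-\ell_k|\le CM^{-2/3}$ by (7). Since $\mathbb E_\ell|\hat D_{jk}|^2\le C/N$,
$$\mathbb E_\ell|\nabla r|^2\le CM^{2/3}\cdot\frac1N\cdot\frac NM\,|a|^2=CM^{-1/3}|a|^2.$$
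By (6), the covariance term is $O(M^{-1/6}|a|^2)$.

Write $m[x,x']$ for a divided difference. On each of the $M$ intervals, let $m'_M$ be the divided difference of $m$ between the $\gamma$-images of its endpoints. Replacing $\Gamma_{jk}$ by $m'_M$ gives exactly the claimed main term, because $a$ sums to zero on each block. The error on a block is at most
$$2|a_{\mathcal B}|^2\max_{j\in\mathcal B}\frac1{|\mathcal B|}\sum_{k\in\mathcal B\setminus\{j\}}|\Gamma_{jk}-m'_M|.$$
By (12) and (13), the limit superior of this maximum is at most $\sup_xM\int|m[\gamma(x),\gamma(x')]-m'_M|\,dx'$, where $x,x'$ range over the interval. This quantity is bounded. It tends to zero on the intervals shrinking to any $q\in(0,1)$ such that $m$ is differentiable at $\gamma(q)$, because $\gamma$ is locally bi-Lipschitz. Almost every $q$ has this property. ∎

## V. Mutual information

### A. Information about the initial matrix

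We first bound the last term in (5). It vanishes in case (b).

**Lemma 7.** *In case (a), $I(s;A_0)\le\frac{\pi^2}6K\epsilon^2$ for all $N$ and $\epsilon$.*

*Proof.* For $0\le t\le1$, let $\lambda_t$ be the law of $X_t=\epsilon A_0+\sqrt t\,V$. For an invariant function $f$, put $Q_tf(x)=\mathbb E[f(X_0)\mid X_t=x]$. The heat equation gives
$$\frac d{dt}\int(Q_tf)^2d\lambda_t=-\frac1\theta\int|\nabla Q_tf|^2d\lambda_t.$$
As in Lemma 4, $\lambda_t$ is the image of the law of $V$ under an equivariant $(K\epsilon^2+t)^{1/2}$-Lipschitz map.

On invariant functions, the Gaussian Dirichlet form has eigenvalues $\theta n_1\le\theta n_2\le\cdots$, where the $n_i$ are the degrees of the invariant Hermite polynomials. The multiplicity of degree $n$ is at most the number of partitions of $n$. Pulling back and using Ky Fan's principle, any orthonormal invariant $g_1,\dots,g_k\in L^2(\lambda_t)$ satisfy
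$$\frac1\theta\sum_{i\le k}\int|\nabla g_i|^2d\lambda_t\ge\frac{n_1+\dots+n_k}{K\epsilon^2+t}.$$

Take bounded Lipschitz invariant functions $f_1,\dots,f_k$, orthonormal in $L^2(\lambda_0)$. Choose for the $g_i$ an orthonormal basis of the span of the $Q_tf_i$. The left side is then minus the logarithmic derivative of the Gram determinant of the $Q_tf_i$. At $t=1$ this determinant is therefore at most $x^{n_1+\dots+n_k}$, where $x=K\epsilon^2/(1+K\epsilon^2)$.

Thus the squared singular values of $Q_1$ are weakly log-majorized by $(x^{n_i})_i$, and
$$\|Q_1\|_{\rm HS}^2\le\sum_ix^{n_i}\le\prod_{n\ge1}(1-x^n)^{-1}.$$
By invariance, $I(s;A_0)$ is the mutual information between the levels of $X_1$ and those of $X_0$. The quantity $\|Q_1\|_{\rm HS}^2$ is the squared $L^2$ norm of their joint density relative to the product law. Jensen's inequality now gives
$$I(s;A_0)\le\log\|Q_1\|_{\rm HS}^2\le\sum_{j\ge1}\frac{x^j}{j(1-x^j)}\le\frac{\pi^2}6\,\frac x{1-x}.\qquad∎$$

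### B. Fixed times: proof of Theorem 1

Let $J$ be as in Proposition 5. Let $b$ equal $\ell-\bar\ell$ on $J$ and zero elsewhere. Since $\ell-b$ depends only on $s_{J^c}$,
$$I(s_J;D\mid s_{J^c})=\mathbb E\,\mathrm{KL}(P_\ell\|P_{\ell-b})-\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(D\mid s_{J^c})\,\|\,P_{\ell-b}\big).\tag{14}$$
The density in the last term has logarithmic gradient $\theta\,\mathbb E[b\mid D,s_{J^c}]$. By (6), that term is at most
$$CN\sum_{k\in J}\big(\operatorname{Var}\ell_k-\mathbb E\operatorname{Var}(\ell_k\mid D,s_{J^c})\big).$$
This is $o(\log N)$, because the two sums in Proposition 5 have the same asymptotics.

The first term in (14) equals
$$\theta^2\,\mathbb E\int_0^1t\operatorname{Var}_{\ell-(1-t)b}(b\cdot y)\,dt.$$
Sub-Gaussian concentration makes the event $\ell\notin\mathcal N$ negligible. It also gives $\mathbb E|\Pi b|^2\le CM/N$, so that $\mathbb E|b||\Pi b|=o(N^{-1}\log N)$. Apply Lemma 6, and then (9) on each block. Let $N\to\infty$, and then $M\to\infty$ by dominated convergence. We obtain
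$$\frac{I(s_J;D\mid s_{J^c})}{\log N}\longrightarrow\frac{2^\nu}{4\pi^2}\int_{\mathcal J}m'(\gamma(q))\,\gamma'(q)^2\,dq.$$
Use this for the full index set and for $J^c$ in the chain rule $I(s_J;D)=I(s;D)-I(s_{J^c};D\mid s_J)$. Together with (5), Lemma 7 and the substitution $e=\gamma(q)$, this proves (2). ∎

### C. Short times: proof of Theorem 2

Rescale $s$ to be the levels of $A(Y)$, so that $s\sim P_\infty$. By reversibility, $A_0=e^{-Y}A(Y)+(1-e^{-2Y})^{1/2}V'$, where $V'$ is a copy of $V$ independent of $A(Y)$. Only the real diagonal of $D$ then depends on $s$, and
$$I(s;D)=I\big(s;\epsilon\sqrt\theta\,s+Z\big),\qquad\epsilon^2\sim N^a/2.$$
By Lemma 7, the correction in (5) is $O(N^a)$.

The identity of Guo, Shamai and Verdú [22] reads
$$I(s;D)=\frac\theta2\int_0^{\epsilon^2}\sum_n\mathbb E\operatorname{Var}\big(a^n\cdot s\mid\sqrt{t\theta}\,s+Z\big)\,dt.$$
Summing (10) over $N^{a+\kappa}\le n\le N^{1-\kappa}$ gives the lower bound $2^{-1-\nu}(1-a-2\kappa-o(1))\,\epsilon^2\log N$.

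For the upper bound, put $v_n=\theta\operatorname{Var}(a^n\cdot s)\le1$. Gaussian laws maximize entropy at given variance, so $I(s;D)\le\frac12\sum_n\log(1+\epsilon^2v_n)$. The modes $n\le N^{a-\kappa}$ contribute $O(N^{a-\kappa}\log N)$. Subtracting (10) with $t=0$ from (11) gives
$$\sum_{n>N^{a-\kappa}}v_n\le2^{-\nu}(1-a+2\kappa+o(1))\log N.$$
Use $\log(1+x)\le x$ for these modes, and let $\kappa\to0$. ∎

## VI. The approach to independence

We now prove Theorem 3. All constants in this section are uniform for $Y\ge Y_0$. A subscript $g$ refers to Haar measure tilted by $e^g$.

**Lemma 8.** *Let $g$ be $\delta$-small with $\delta\le\delta_0$, and let $\|A\|\le C$. Let $f$ be $\langle B,U^\dagger AU\rangle$ with $A,B$ Hermitian, or $\langle B,W^\dagger AU\rangle$, or $\langle B,W\rangle$. Then*
$$\operatorname{Var}_gf=\operatorname{Var}_0f+O(\delta|B|^2/N).$$
*If $\delta\to0$, $|B|^2=O(N)$ and $\operatorname{Var}_0f$ converges, then $f-\mathbb E_gf$ converges in law to a centred Gaussian with the limiting variance.*

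The proof is in Appendix B. By Schur orthogonality, the three Haar variances are
$$\frac{|A^\circ|^2|B^\circ|^2}{\beta N(N-1)/2+N-1},\qquad\frac{|A|^2|B|^2}{\beta N_aN},\qquad\frac{|B|^2}{\beta N_a},\tag{15}$$
where $^\circ$ denotes the traceless part.

### A. Expansion of the conditional density

Given $s$, the variable $F$ has a law $P_\ell\propto e^{h_\ell}dF$. We claim that
$$h_\ell=\sum_k\ell_k^p\,x_k+r_\ell,\qquad|\nabla(r_\ell-r_{\ell'})|\le C\epsilon^{p+1}N|\ell-\ell'|,\tag{16}$$
with $r_\ell$ being $C\epsilon^{p+1}$-small.

**Cases G and W2.** Take $x_k=\theta y_k$ and $r_\ell=0$.

**Case W1.** Here $h_\ell=\phi(H)$, where $H=\epsilon A_0U\operatorname{diag}(\ell)$ and $\phi(H)=\log\int e^{\theta\langle H,W\rangle}dW$. The pairing uses the first $N$ columns of $W$. Put
$$\phi_2(H)=\phi(H)-\frac{\theta^2|H|^2}{2\beta N_a}.$$
Lemma 8 gives $|\nabla^2\phi_2(H)[B,B]|\le CN\|H\||B|^2$ for $\|H\|\le C\epsilon$. Since $\phi_2$ depends only on the singular values and is even in each, it follows that $\|\nabla\phi_2(H)\|\le CN\|H\|^2$.

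The first derivatives of $H$ in unit directions of $U$ or $\ell$ have Hilbert–Schmidt norm $O(\epsilon)$. Its second derivatives have trace norm $O(\epsilon)$, and $\|\partial_\Omega H\|_1\le C\epsilon\|\Omega\|_1$. The chain rule gives (16), with $r_\ell=\phi_2(H)$ and
$$x_k=\frac{\beta N^2\epsilon^2}{2N_a}\,u_k^\dagger L_0u_k.$$

In all three cases, put $b_k=\ell_k^p-\bar\ell_k^{\,p}$, $f_\ell=h_\ell-h_{\bar\ell}$ and $\Sigma=\sum_k\operatorname{Var}_\infty(s_k^p)$. Let $b^\circ$ be $b$ minus its coordinate average in cases G and W1, and $b$ itself in case W2. Define $b'$ from $\ell'$ in the same way. Lemma 8, (6), (11), (15) and (16) give
$$\operatorname{Cov}_g(f_\ell,f_{\ell'})=\frac{\sigma^2}\Sigma\Big[b^\circ\cdot b'^\circ+\big(O(\epsilon)+o(1)\big)|\ell-\bar\ell||\ell'-\bar\ell|\Big]\tag{17}$$
for every convex combination $g$ of the functions $h_\ell$ and zero. This is where the constants $c_0$ arise.

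Write a variance as half the mean squared difference of two independent copies. Lemma 4(2) then gives $\sum_k\operatorname{Var}(\ell_k^p)=(1+O(\epsilon)+o(1))\Sigma$. Concentration shows that $|\mathbb Eb|^2$, $\mathbb E|b-b^\circ|^2$ and the variances of $|b^\circ|$ and $|\ell-\bar\ell|$ are all $O(1/N)=o(\Sigma)$. Hence
$$|b^\circ|^2=(1+O(\epsilon)+o(1))\Sigma,\qquad|\ell-\bar\ell|^2\le C\Sigma,\tag{18}$$
both in expectation and with probability tending to one.

### B. Proof of Theorem 3

Let $\bar P$ be the law of $F$, and let $I=I(s;F)$. As in (14),
$$I=\mathbb E\,\mathrm{KL}(P_\ell\|P_{\bar\ell})-\mathrm{KL}(\bar P\|P_{\bar\ell}).$$
By (17) and (18), the first term is $\frac12\sigma^2(1+O(\epsilon)+o(1))$.

Each unit linear functional of $b$ is sub-Gaussian with variance proxy $C/N$. The entropy inequality therefore gives $\mathbb E\big|\mathbb E[b\mid F]-\mathbb Eb\big|^2\le CI/N$. The logarithmic gradient of $d\bar P/dP_{\bar\ell}$ is $\mathbb E[\nabla f_\ell\mid F]$. By (6) and (16),
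$$\mathrm{KL}(\bar P\|P_{\bar\ell})\le C\epsilon^{2p}\big(I+1+\epsilon^2\log N\big)\le C\sigma^2\Big(\epsilon^2+\frac1{\log N}\Big).\tag{19}$$
This proves the formula for $I$. For $T_N$, it suffices to consider sequences of times along which $\sigma$ converges in $[0,\infty]$.

**Finite limit.** Then $\epsilon\to0$. By (19) and Pinsker's inequality, $T_N=\mathbb E\|P_\ell-P_{\bar\ell}\|_{\rm TV}+o(1)$. For $\ell$ satisfying (18), the centred $f_\ell$ is asymptotically $N(0,\sigma^2)$ under $P_{\bar\ell}$, by Lemma 8 and (16). It is also uniformly sub-Gaussian, by (6). Thus $dP_\ell/dP_{\bar\ell}$ is uniformly integrable and converges in law to $e^{\sigma Z-\sigma^2/2}$, with $Z$ standard normal. Finally, $\frac12\mathbb E|e^{\sigma Z-\sigma^2/2}-1|=\operatorname{erf}(\sigma/\sqrt8)$.

**Infinite limit.** Consider the statistic $f_\ell(F)-\mathbb E_{\bar\ell}f_\ell$. If $F\sim P_{\ell'}$, its mean is
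$$\int_0^1\operatorname{Cov}_{h_{\bar\ell}+tf_{\ell'}}(f_\ell,f_{\ell'})\,dt,$$
and on the event (18) its variance is $O(\sigma^2)$.

Under the joint law, $\ell'=\ell$ and the mean is $\sigma^2(1+O(\epsilon)+o(1))$. Under the product law, $\ell'$ is an independent copy. Then $\mathbb E(b^\circ\cdot b'^\circ)^2\le C\Sigma/N=o(\Sigma^2)$, so the mean is $\sigma^2(O(\epsilon)+o(1))$ with probability tending to one. For $Y_0$ large, the threshold $\sigma^2/2$ separates the two laws by Chebyshev's inequality. Hence $T_N\to1$.

For the last assertion, use the statistic $h_{\bar\ell}(F)$. By Lemma 4(2), $|(\bar\ell^{\,p})^\circ|^2\asymp N$. The computation leading to (17) gives $\operatorname{Cov}_{th_\ell}(h_{\bar\ell},h_\ell)\ge c\epsilon^{2p}N^2$ for $0\le t\le1$ and $|\ell-\bar\ell|\le1$. So the means under $P_\ell$ and under Haar measure differ by at least $c\epsilon^{2p}N^2$, while both standard deviations are $O(\epsilon^pN)$. ∎

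## VII. Conclusion

Under the hypotheses of Theorem 1, the information shared by levels and eigenfunctions has the energy density $2^\nu m'(e)\log N/(4\pi^2\rho(e))$ to leading order. It is determined by the level density and does not depend on $\beta$.

Under the hypotheses of Theorem 3, the joint law is asymptotically singular to the product law at every fixed $Y\ge Y_0$. The full density can be factorized only after a time of order $\log\log N$, but this is long before the eigenfunctions reach equilibrium. The eigenfunctions of a Wishart matrix decouple in half the time needed in the Gaussian case.

We have not treated the hard-edge case $\alpha=1$, or deterministic initial matrices before $Y_0$. For the eigenfunctions of $A^\dagger A$ alone, we have found the fixed-time coefficient only up to a relative error $O(\epsilon)$.

## Appendix A: Proof of Proposition 5

### 1. Integration by parts

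By (3) and (4), the density of $s$ given $D$ has the form $e^{-\mathcal W}\prod_{j<k}(s_k-s_j)^\beta$. Let $\xi$ be smooth and supported in a fixed compact interval, contained in $(0,\infty)$ if $\nu=1$. Define
$$S_\xi=\sum_k\xi(s_k)\partial_k\mathcal W-\sum_k\xi'(s_k)-\beta\sum_{j<k}\xi[s_j,s_k].$$
The density vanishes on the walls of the chamber, so
$$\mathbb E[fS_\xi\mid D]=\mathbb E\Big[\sum_k\xi(s_k)\partial_kf\,\Big|\,D\Big].\tag{A1}$$
Taking $f=S_\xi$ and using $\mathbb ES_{\xi\xi'}=0$, we get
$$\mathbb ES_\xi^2=\mathbb E\Big[\sum_{j,k}\xi(s_j)\xi(s_k)\partial_j\partial_k\mathcal W+\sum_k\xi'(s_k)^2+\beta\sum_{j<k}\xi[s_j,s_k]^2\Big].\tag{A2}$$
The first sum is at most $CN\sum_k\xi(s_k)^2$.

### 2. The function $m$ and mesoscopic spacings

Work along a subsequence satisfying (13). Up to an exponentially unlikely event, the levels lie in a fixed compact interval as above, and $\ell=s$. By (12),
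$$\mathbb E[\partial_k\mathcal W\mid s]=\tfrac12\beta N\,v_N(s_k),$$
where the random functions $v_N$ are uniformly bounded and uniformly Lipschitz on that interval. By (13), they converge uniformly in probability to
$$v(x)=2^\nu\big(x-m(x)\big)-2\nu\Big(\int\frac{\rho(x')\,dx'}{x+x'}+\frac{\alpha-1}x\Big).$$
For fixed $\xi$, (A2) gives $N^{-2}\mathbb E[S_\xi\mid s]\to0$. Hence
$$\int\xi v\rho\,dx=\iint\xi[x,x']\rho(x)\rho(x')\,dx\,dx'.\tag{A3}$$
Thus $v(e)=2\,\mathrm{p.v.}\int\rho(x)\,dx/(e-x)$ almost everywhere on the support. This is (1).

Now let $N^\kappa\le d\le N^{1-\kappa}$ and $\eta=d/N$. Let $e_N$ converge to an interior point $e$ of the support, and put $z=e_N+\eta w$ with $w$ fixed in the upper half-plane. Take $\xi(x)=1/(z-x)$, cut off outside our interval. By (8), $\sum_k|\xi(s_k)|^2\le CN/\eta$. Since $\xi[x,x']=\xi(x)\xi(x')$, applying (A2) to the real and imaginary parts gives $\mathbb E|S_\xi|^2\le CN^2/\eta^2=o(N^4)$.

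Therefore $G_N(z)=N^{-1}\sum_k(z-s_k)^{-1}$ satisfies, in probability,
$$G_N^2-v_N(e_N)G_N=\frac1N\sum_k\frac{v_N(s_k)-v_N(e_N)}{z-s_k}+o(1)\longrightarrow-\int v[x,e]\rho(x)\,dx.$$
The limit holds because the summands are bounded and converge uniformly away from $e$.

By (A3), the boundary values of the Stieltjes transform of $\rho$ satisfy the same real quadratic equation, whose coefficients are continuous in $e$. Hence $\rho$ is continuous and $|\operatorname{Im}G_N(z)|\to\pi\rho(e)$. This holds for every $w$, so the measures $d^{-1}\sum_k\delta_{(s_k-e_N)/\eta}$ converge vaguely in probability to $\rho(e)\,dx$.

By (7), all but $o(N)$ indices satisfy $\mathbb E(s_k-\gamma_k^*)^2\le N^{-2}\log^2N=o(\eta^2)$. Taking $e_N=\gamma_k^*$, we conclude that for a uniformly chosen index $k$,
$$\frac Nd(s_{k+d}-s_k)-\gamma'(k/N)\to0\quad\text{in probability},\tag{A4}$$
uniformly for $N^\kappa\le d\le N^{1-\kappa}$. By (7), the same holds with $\gamma^*$ in place of $s$. Here $\kappa>0$ is arbitrary.

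### 3. Lower bound

Fix a smooth $\psi$ with compact support in the interior of $\mathcal J$, and let $N^\kappa\le n\le N^{1-\kappa}$. By (7), there is a smooth $\xi$ with
$$\xi(\gamma_k^*)=\psi(k/N)\cos\big(\vartheta_n(k-\tfrac12)\big),\qquad|\xi|\le C,\quad|\xi'|\le Cn,$$
supported within $o(1)$ of $\gamma(\operatorname{supp}\psi)$.

Let $\mathcal E$ be the event that no $s_k$ with $k\notin J$ lies in this support. It depends only on $s_{J^c}$, and its probability tends to one. On $\mathcal E$, (A1) also holds conditionally on $s_{J^c}$. Cauchy–Schwarz gives
$$\mathbb E\operatorname{Var}(a_J^n\cdot s_J\mid D,s_{J^c})\ge\frac{\big(\mathbb E\,1_{\mathcal E}\sum_{k\in J}a_k^n\xi(s_k)\big)^2}{\mathbb ES_\xi^2}.$$
Since $n\,\mathbb E|s-\gamma^*|=o(\sqrt N)$, the numerator is $\frac N2\big((\int\psi)^2+o(1)\big)$.

The first two sums in (A2) are $O(N^2+Nn^2)=o(N^2n)$. In the third, put $d=k-j$ and fix a small $\delta>0$.

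- Pairs with $d\vartheta_n\le\delta$ contribute $O(\delta N^2n)$, because $|\xi'|\le Cn$.
- Pairs with $d\vartheta_n\ge1/\delta$ contribute $O(\delta N^2n)$, by (8).
- For each remaining $d$, (7), (A4) and bounded convergence show that the sum over $j$ has expectation
$$\frac{N^3}{d^2}\Big((1-\cos d\vartheta_n)\int\frac{\psi^2}{\gamma'^2}+o(1)\Big).$$

Since $\sum_{d\ge1}(1-\cos d\vartheta)/d^2\sim\pi\vartheta/2$ as $\vartheta\to0$, we obtain
$$\mathbb ES_\xi^2\sim\frac{\beta\pi^2}2N^2n\int\frac{\psi^2}{\gamma'^2}.$$
Letting $\psi$ approximate $\gamma'^2\,1_{\mathcal J}$ gives
$$\mathbb E\operatorname{Var}(a_J^n\cdot s_J\mid D,s_{J^c})\ge\frac{1-o(1)}{\beta\pi^2Nn}\int_{\mathcal J}\gamma'^2.$$
Sum over $n$, use Parseval's identity and let $\kappa\to0$. This proves the lower bound in (9) for the conditional variances, and hence for the unconditional ones.

For (10), take $\mathcal J=[0,1]$ and condition on $\sqrt{t\theta}\,s+Z$ in place of $D$. This adds $t\theta$ to the Hessian of $\mathcal W$. It therefore adds $O(tN^2)=o(N^2n)$ to (A2), and changes nothing else.

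### 4. Upper bound

By Lemma 4(1) and (3), the law of $s$ is strictly log-concave. The Hessian of its potential dominates the form $u\mapsto\beta\sum_{j<k}(u_k-u_j)^2/(s_k-s_j)^2$. The Brascamp–Lieb inequality [19] bounds $\operatorname{Var}(a\cdot s)$ by the expected inverse Hessian form at $a$. If $a_k=\sum_jF_{kj}$ with $F$ antisymmetric, Cauchy–Schwarz then gives
$$\operatorname{Var}(a\cdot s)\le\frac1\beta\sum_{j<k}F_{jk}^2\,\mathbb E(s_k-s_j)^2.\tag{A5}$$

Put $d_0=\lceil\sqrt{\log N}\,\rceil$ and $c(d)=\max(|d|,d_0)^{-2}$. Define
$$c_{jk}=\sum_{l\in\mathbb Z}\big[c(j-k+2lN)+c(j+k-1+2lN)\big],\qquad\hat c(\vartheta)=\sum_{d\in\mathbb Z}c(d)(1-\cos d\vartheta).$$
Then $\sum_jc_{jk}(a_k^n-a_j^n)=\hat c(\vartheta_n)a_k^n$. For $n\ge1$ we may therefore take $F_{kj}=c_{jk}(a_k^n-a_j^n)/\hat c(\vartheta_n)$ in (A5).

On $[0,\pi]$ we have $\hat c(\vartheta)=\pi\vartheta+O(d_0\vartheta^2)$ and $\hat c(\vartheta)\ge C^{-1}\min(\vartheta,1/d_0)$. Hence
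$$\hat c(\vartheta)^{-2}\le(1+\kappa)(\pi\vartheta)^{-2}+C_\kappa d_0^2.$$
Parseval's identity gives $\sum_{n\ge1}n^{-2}(\cos nx-\cos nx')^2=\frac\pi2|x-x'|$ for $x,x'\in[0,\pi]$. The constant mode has variance $O(1/N)$. Summing (A5) over the other modes yields
$$\sum_k\operatorname{Var}s_k\le\frac CN+\frac1\beta\sum_{j<k}\omega_{jk}\,\mathbb E(s_k-s_j)^2,\qquad\omega_{jk}=c_{jk}^2\Big(\frac{(1+\kappa)d}{\pi^2}+C_\kappa d_0^2\Big),$$
where $d=k-j$.

Since $c_{jk}\le Cc(d)$, the row sums of $\omega$ are at most $C_\kappa/d_0$. By (7), replacing $s$ by $\gamma^*$ costs a factor $1+\kappa$ and an additive term $C_\kappa\log N/(Nd_0)$. Also by (7), $\sum_j(\gamma^*_{j+d}-\gamma^*_j)^2\le Cd^2/N$. We split the pairs into three groups.

- Pairs with $d\le N^\kappa$ or $d\ge N^{1-\kappa}$ contribute at most $(C\kappa\log N+C_\kappa d_0)/N$.
- Other pairs with an index within $\kappa N$ of an end of the spectrum contribute at most $C\kappa^{1/3}N^{-1}\log N$, by (7).
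- For the remaining pairs, $c_{jk}=(1+o(1))d^{-2}$ and $N(\gamma_k^*-\gamma_j^*)/d$ is bounded. By (A4), they contribute at most $(1+C\kappa+o(1))\frac{\log N}{\beta\pi^2N}\int_0^1\gamma'^2$.

Letting $\kappa\to0$ proves the upper bound for the full index set. Subtracting the lower bound for $J^c$ proves it for $J$. ∎

## Appendix B: Proof of Lemma 8

Up to an additive constant, $f$ is a Laplace eigenfunction with eigenvalue $-\lambda$, where $\lambda\asymp N$. Put $Q=|\nabla f|^2$ and $r=\langle\nabla g,\nabla f\rangle$. Hölder's inequality for Schatten norms gives
$$|\nabla f|\le C|B|,\qquad|\partial_\Omega Q|\le C|B|^2\|\Omega\|,\qquad|\nabla r|\le C\delta N|B|.$$
For smooth $\psi$, integration by parts gives
$$\lambda\operatorname{Cov}_g(f,\psi(f))=\mathbb E_g[\psi'(f)Q]+\operatorname{Cov}_g(\psi(f),r).\tag{B1}$$
By (6), the last term is $O(\delta|B|^2\sup|\psi'|)$, and $\operatorname{Var}_gQ\le C|B|^4/N$.

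The function $Q$ is a polynomial of degree at most four in the matrix entries and their conjugates. It is therefore a constant plus boundedly many Laplace eigenfunctions, with eigenvalues $-\lambda_i\in[-CN,-cN]$. Let $\mathsf p$ be the polynomial interpolating $x\mapsto-1/\log x$ at the points $e^{-\lambda_i/N}$. By Newton's formula, its coefficients are bounded.

The function $u=N^{-1}\mathsf p(e^{\Delta/N})Q$ solves $-\Delta u=Q-\mathbb E_0Q$. The heat semigroup commutes with $\partial_\Omega$ and contracts the supremum norm, so $|\partial_\Omega u|\le C|B|^2\|\Omega\|/N$. Consequently
$$\mathbb E_gQ-\mathbb E_0Q=\mathbb E_g\langle\nabla g,\nabla u\rangle=O(\delta|B|^2).$$
Since $\mathbb E_0Q=\lambda\operatorname{Var}_0f$, taking $\psi(x)=x$ in (B1) proves the variance estimate.

Finally, let $|B|^2=O(N)$ and take $\psi(x)=e^{itx}$. The characteristic function $\varphi$ of $f-\mathbb E_gf$ satisfies
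$$\varphi'(t)=-t\,\varphi(t)\operatorname{Var}_0f+O\big((\delta+N^{-1/2})|t|\big).$$
Integrating this equation proves the Gaussian limit. ∎
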